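# A Square-Root Law for Abstraction-Based Neural Network Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network can be made easier to verify by merging some of its neurons, so that the smaller network over-approximates the original. In this paper, we determine how much easier it becomes, as a function of where the merges are made. Call a layer saturated if it has been merged down to two neurons, and wide if its size is unrestricted. Suppose that $r$ layers are wide, and that the longest stretch without a saturated layer contains $g$ of them. For a bounded number of inputs, we show that an abstract query of size $n$ can be solved exactly in time $n^{O(1+g+\sqrt r)}$. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor for every arrangement of the layers. In particular, saturating just $\sqrt L$ of a network's $L$ layers lowers the cost of a query from $n^{\Theta(L)}$ to $n^{\Theta(\sqrt L)}$, although $n^{\Omega(L)}$ linear regions may remain. The gain disappears if these layers keep three neurons, or if the network lacks the sign structure that merging requires.

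## 1 Introduction

Deep neural networks (DNNs) now make decisions in systems where mistakes are costly, and many tools have been built to prove that a DNN meets a specification. The underlying problem is NP-complete [9, 16], and depth alone is a source of hardness. A query of size $n$ on a DNN with $L$ hidden layers and a bounded number of inputs can be solved in time $n^{O(L)}$, by listing the network's linear regions. Froese et al. [6] recently showed that, under the Exponential Time Hypothesis (ETH), this exponent cannot be reduced to $o(L)$, even for a single input.

Elboher, Gottschlich and Katz [5] proposed to verify a smaller, *abstract* network instead. They label each neuron as increasing or decreasing, and merge neurons with equal labels in a way that can only raise the output. A layer in which every possible merge has been made is *saturated*. Their approach rests on the expectation that fewer neurons make for an easier query.

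In this work, we ask how much easier the query becomes, and how this depends on which layers are merged. The number of neurons removed turns out to be a poor guide. For a bounded number of inputs, the best possible exponent of $n$ is
$$\Theta(g+\sqrt r),$$
where $r$ is the number of layers that are left wide, and $g$ is the largest number of them with no saturated layer in between. The lower bound assumes ETH. Some special cases are listed below.

| Abstraction of a DNN with $L$ wide layers | Exponent of $n$ |
|---|---|
| None | $\Theta(L)$ |
| Every $\lceil\sqrt L\rceil$-th layer merged to two neurons | $\Theta(\sqrt L)$ |
| 99 of every 100 layers merged to two neurons | $\Theta(\sqrt L)$ |
| 99 of every 100 layers merged to three neurons | $\Theta(L)$ |

The square root has a geometric source. The values of a saturated layer lie in a plane, and the labels make the rest of the network monotone on this plane. Only the upper boundary of the reachable set then matters. We show that pushing such a boundary through $j$ wide layers multiplies its complexity by a factor that does not depend on $j$. The $n^{O(j)}$ linear regions of these layers contribute only an additive term. Balancing the two costs gives $j\approx\sqrt r$.

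Our contributions are: (i) an exact algorithm for abstract networks with the exponent above, which also handles input boxes of any dimension when the first hidden layer is saturated; (ii) a matching lower bound for every arrangement of the layers; and (iii) a proof that the exponent is $\Omega(r)$ if the labels are dropped, or if boxes are replaced by arbitrary polytopes.

Section 2 provides the necessary background. We present the algorithm in Section 3 and the lower bound in Section 4, and examine our assumptions in Section 5. Related work appears in Section 6, and Section 7 concludes.

## 2 Background

### 2.1 Neural Networks and Their Verification

We consider feedforward ReLU networks with $d$ inputs, $L$ hidden layers and one affine output $y$. Weights and biases are rational, and edges connect consecutive layers only. A *query* consists of a network $N$, a nonempty bounded polytope $P\subseteq\mathbb R^d$ given by inequalities, and a constant $c$. It is `SAT` if $N(x)>c$ for some $x\in P$, and `UNSAT` otherwise. We write $n$ for the bit-length of the query, which also bounds the number of neurons and of inequalities.

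### 2.2 Abstraction by Merging

A network is *classified* if its hidden neurons are labeled `inc` or `dec`, its output is labeled `inc`, and every edge leaving a hidden neuron obeys the following rule: its weight is nonnegative if the labels at its ends agree, and nonpositive otherwise. Edges leaving the inputs are unrestricted. Splitting neurons turns any DNN into an equivalent classified one [5], and two copies of each neuron suffice [10].

Two `inc` neurons of a layer are merged by adding their outgoing weights, and taking the maximum of their incoming weights and of their biases. For `dec` neurons the minimum is used. The result is again classified, and its output is at least that of the original [5, 10]. (Merging in the first hidden layer requires nonnegative inputs, which can be arranged by translating $P$.) A saturated layer thus has at most two neurons.

The scheme of [5] also labels neurons `pos` or `neg`, which gives four classes. If all four copies of each neuron are kept, its two `inc` copies have the same incoming edges, and so do its two `dec` copies. Merging the four classes of a layer then produces two pairs of identical neurons, which amounts to a saturated layer in our sense. In any case, the extra labels are not needed for soundness [10], and we do not use them.

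We will work with an equivalent *monotone form*, obtained by negating the value and the weighted sum of every `dec` neuron. Each hidden neuron then applies one of
$$z^+=\max(z,0),\qquad z^-=\min(z,0)$$
to its weighted sum $z$, and all weights on edges leaving hidden neurons are nonnegative. Conversely, every network of this form comes from a classified one. Each weighted sum, including the output, is a nondecreasing function of the weighted sums of any earlier hidden layer.

### 2.3 Profiles

We describe the shape of an abstraction by a *profile* $(s_1,\dots,s_L)$, with $s_i\in\{2,3,\dots\}\cup\{\infty\}$. A network *fits* the profile if its $i$-th hidden layer has at most $s_i$ neurons. Layer $i$ is *saturated* if $s_i=2$, *wide* if $s_i=\infty$, and *refined* otherwise. We use three parameters:

- $r$, the number of wide layers;
- $g$, the largest number of wide layers in a stretch of consecutive layers none of which is saturated;
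- $b$, the sum of $s_i$ over the refined layers.

Every classified network is an abstraction of arbitrarily wide ones: duplicate its neurons, share the outgoing weights among the copies, and merge the copies back. We therefore study all classified networks that fit a given profile.

## 3 Verifying Abstract Networks

We assume that the network is in monotone form, and that each saturated layer has exactly two neurons, padding with constant neurons if needed. A *block* is a sequence of consecutive hidden layers that begins with a saturated layer. It computes a continuous, nondecreasing map $\Psi$, from the weighted sums $p\in\mathbb R^2$ of its first layer to those of the layer that follows it. We draw $p_1$ horizontally and $p_2$ vertically.

### 3.1 Counting Patterns

A neuron is *clamped* if its value differs from its weighted sum, in which case the value is $0$. The *pattern* of a point $p$ is the set of neurons of the block that are clamped at $p$.

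**Lemma 1.** *A block with $j$ wide layers has at most $(L+1)^{O(b)}n^{O(j+1)}$ patterns.*

*Proof.* We bound the number of ways to extend a fixed pattern of the preceding layers. The weighted sums of a wide layer are then at most $n$ affine functions on the plane, and these have at most $2n^2+1$ sign vectors. A refined layer has at most $2^{s_i}$ patterns.

The saturated layers form at most $j+b+1$ maximal runs. In a run of length $\ell$, either nothing is clamped, or there is a first layer with a clamped neuron. There are $3\ell$ choices for this layer and its pattern. Given that choice, the layer's values lie on a fixed coordinate axis. By monotonicity, each later neuron changes its status at most once along this axis, so the rest of the run has at most $2\ell$ patterns. The run therefore has at most $1+6\ell^2\le 7L^2$ patterns. Multiplying these bounds and using $L\le n$ proves the claim. ∎

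The patterns can be listed in polynomial time each. We extend partial patterns one neuron at a time, and test feasibility by linear programming.

### 3.2 Pruning and Cutting

Segments are closed, and may be single points. A *front* is a finite set of segments in the plane whose horizontal projections have disjoint interiors, and in which no segment of positive length is vertical.

Our first operator, `prune`, turns any $m$ segments into a front. It replaces vertical segments by their top endpoints, keeps all single points, and replaces the remaining segments by the closed pieces of their upper envelope. The upper envelope of $m$ segments has $O(m\,\alpha(m))$ pieces, where $\alpha$ is the inverse Ackermann function [7]. The front thus has $O(m\log(m+1))$ segments. Every discarded point lies vertically below a retained one. By monotonicity, pruning does not change the largest output that can be reached from the set.

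Our second operator, `cut`, subdivides a front until a given block is affine on each piece. The key observation is that the number of patterns does not multiply the size of the front.

**Lemma 2.** *Consider a block with $K$ patterns. Any front with $m$ segments can be cut into at most*
$$(n+1)\bigl(m+(nK)^2\bigr)$$
*segments, on each of which $\Psi$ is affine. This takes time polynomial in $n$, $K$ and the bit-length of the front.*

*Proof.* For a pattern $\pi$ and a neuron $v$, let $a_{\pi,v}(p)$ be the weighted sum of $v$ when the neurons in $\pi$ output $0$ and all others act as the identity. This is an affine function of $p$.

Two points $p,p'$ at which all these functions have the same signs have the same pattern. Indeed, let $\pi$ be the pattern of $p$, and suppose that $p'$ agrees with $\pi$ on the layers before $v$. Then the weighted sum of $v$ is given by $a_{\pi,v}$ at both points, so $v$ has the same status at both.

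Let $\mathcal L$ be the set of zero lines of the nonconstant $a_{\pi,v}$, so that $|\mathcal L|\le nK$. Call a value of $p_1$ *critical* if it belongs to a vertical line of $\mathcal L$ or to a crossing of two lines of $\mathcal L$. There are at most $(nK)^2$ critical values. Each lies in the interior of the projection of at most one segment of the front. Cutting at all of them thus leaves at most $m+(nK)^2$ parts.

The interior of any part of positive length lies in an open vertical slab with no critical value. The lines of $\mathcal L$ divide this slab into lines and open strips, on each of which the pattern is constant. Every vertical line in the slab meets all of these sets, in the same order.

By monotonicity, a neuron changes its status at most once along a vertical line. Within the slab, it is therefore clamped everywhere, nowhere, or exactly on one side of a single line of $\mathcal L$, possibly including that line. Hence it changes its status at most once along the interior of the part. After at most $n$ further cuts of the part, the pattern is constant on the interior of each piece. By continuity, $\Psi$ is affine on the closed piece.

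To find these cuts, we intersect the part with all lines of $\mathcal L$, evaluate the pattern between consecutive intersections, and keep only the points where it changes. ∎

### 3.3 A Front-Based Algorithm

Each use of Lemma 2 multiplies the number of segments by about $n$, whereas longer blocks increase $K$. To balance the two, we set $j=\max(1,\lceil\sqrt r\rceil)$. The first block starts at the first saturated layer. Once the current block contains at least $j$ wide layers, we start a new block at the next saturated layer. This gives at most $\sqrt r+1$ blocks, each with at most $j+g$ wide layers.

It remains to generate the initial segments. Let $X\subseteq\mathbb R^2$ be the set of reachable weighted sums of the first saturated layer. We need segments contained in $X$ such that each point of $X$ lies on or vertically below one of them.

If $P$ is a box and $s_1=2$, then $X$ is a Minkowski sum of $d$ segments. It is a convex polygon with at most $2d$ edges, which can be computed by sorting, and we use these edges.

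In general, at most $g$ wide layers precede the first saturated layer. Since $n$ affine functions on $\mathbb R^d$ have at most $(2n+1)^d$ sign vectors, this prefix has at most $2^b(2n+1)^{dg}$ patterns. The weak versions of a pattern's inequalities define a polytope within $P$ on which the prefix is affine, and these polytopes cover $P$. We list the vertices of each in time $n^{O(d)}$, and take all segments joining the images of two of its vertices, not necessarily distinct. If there is no saturated layer, the prefix is the entire network, and the best vertex already answers the query.

**Algorithm 1: Front-Based Verification$(N,P,c)$**

1. Divide the layers into blocks, and let $F$ be the initial segments
2. **for** each block, with map $\Psi$, **do**
3. &emsp;$F\leftarrow$ `prune`$(F)$
4. &emsp;$F\leftarrow\{\Psi(\sigma):\sigma\in$ `cut`$(F)\}$
5. **return** `SAT` if some endpoint in $F$ exceeds $c$, and `UNSAT` otherwise

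With every segment we also store a segment in $P$ that the network maps affinely onto it. A `SAT` answer thus comes with a counterexample, as needed for refinement.

**Theorem 1.** *Given a profile and a query on a classified network that fits it, Algorithm 1 computes $\max_{x\in P}N(x)$ and a maximizer in time*
$$(L+1)^{O(b)}\;n^{O(d(g+1)+\sqrt r)}.$$
*If $P$ is a box and $s_1=2$, the time is $(L+1)^{O(b)}\,n^{O(1+g+\sqrt r)}$ for any $d$. All hidden constants are absolute.*

*Proof.* Throughout the run, all points of $F$ are reachable, and one of them leads to the maximal output. By monotonicity this holds initially and survives Step 3, and Step 4 is exact. After the last block, $F$ consists of intervals of output values, so its largest endpoint is the maximum.

Let $K$ be the largest number of patterns of a block, and let $u_i$ be $(nK)^2$ plus the number of segments after $i$ blocks. Lemma 2 and the bound for `prune` give
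$$u_{i+1}=O(n\,u_i\log u_i).$$
There are at most $2^n$ patterns, and each initial polytope has at most $2^{2n}$ vertices, so $\log u_0=O(n)$. As long as $\log u_i\le n^2$, an iteration adds $O(\log n)$ to $\log u_i$. There are at most $n$ iterations, so for large $n$ this condition always holds. Consequently $u_i\le n^{O(1+\sqrt r)}u_0$ for all $i$.

By Lemma 1, $K\le(L+1)^{O(b)}n^{O(1+g+\sqrt r)}$. The number of initial segments is $2^b n^{O(d(g+1))}$ in general, and at most $2d$ when $P$ is a box and $s_1=2$. This bounds the number of segments as required.

Finally, each new endpoint is computed by a constant number of arithmetic operations from old endpoints and from numbers of bit-length $n^{O(1)}$. An iteration thus takes the bit-length from $\beta$ to $O(\beta)+n^{O(1)}$, so it never exceeds $2^{O(\sqrt r)}n^{O(1)}$. All steps are polynomial in these quantities. ∎

For example, if we saturate the first hidden layer and every $\lceil\sqrt L\rceil$-th layer after it, any query over a box is solved in time $n^{O(\sqrt L)}$.

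## 4 A Matching Lower Bound

We now fix a profile, and show that both terms of the exponent are needed.

### 4.1 Subset Sum

ETH states that, for some $\eta>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\eta v})$. By the sparsification lemma [8], this remains true, for a smaller $\eta$, when $v$ counts variables and clauses together. The textbook reduction to Subset Sum produces $O(v)$ numbers of $O(v)$ bits. After doubling the numbers and padding with zeros, we obtain a constant $\kappa>0$ such that the following problem cannot be solved in time $O(2^{\kappa\nu})$:

> Given even integers $a_1,\dots,a_\nu\ge0$ with sum below $2^\nu$, and an even target $0\le T<2^\nu$, does some subset sum to $T$?

For a constant $k$, let
$$w=2^{\lceil(\nu+1)/k\rceil},\qquad M=w^k\ge2^{\nu+1}.$$
We divide the numbers into $k$ groups of size at most $\lceil\nu/k\rceil$, and let $A_i$ be the set of subset sums of group $i$. Then $|A_i|\le w$, and the instance is positive exactly when $T\in A_1+\dots+A_k$.

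Every network we build will have $O(w)$ neurons per layer and explicit dyadic weights of $\nu^{O(1)}$ bits. It can be written down in time $w^2\nu^{O(1)}=O(2^{3\nu/k})$, which also bounds the size $n$ of the query. Substituting this bound gives the following lemma.

**Lemma 3.** *Assume ETH, and let $k\ge3/\kappa$. If Subset Sum reduces to a class of queries in time $w^2\nu^{O(1)}$, then that class cannot be decided in time $O(n^{\kappa k/3})$.*

### 4.2 Computing across Saturated Layers

A continuous piecewise-linear function $\varphi:\mathbb R\to\mathbb R$ can be written as
$$\varphi(z)=\text{const}+\lambda(\varphi)\,z+\sum_{p\text{ convex}}\mu_p\,(z-p)^+ +\sum_{p\text{ concave}}\mu_p\,(z-p)^-. \tag{1}$$
Here $p$ ranges over the breakpoints, and $\mu_p>0$ is the size of the change in slope at $p$. The coefficient $\lambda(\varphi)$ is the leftmost slope minus the sum of $\mu_p$ over the concave breakpoints. Only $\lambda(\varphi)$ can be a negative weight, so it is the only obstacle to computing $\varphi$ with one monotone layer. Also, a neuron of either label can copy a bounded value, since $z=(z+B)^+-B=(z-B)^-+B$ for $|z|\le B$.

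A *program* has two registers $(t,f)$, initialized to affine functions of $x\in P$. Its output is the final value of $f$. Its instructions are of two types, where $\tau,h,\varphi$ are continuous and piecewise-linear:

- (A) $(t,f)\leftarrow(\tau(t),\,f+h(t))$;
- (B) $f\leftarrow\varphi(f)$, where $\lambda(\varphi)\ge1$.

Programs are monotone in $f$, but not in $t$. To run one on a monotone network, we encode the registers as
$$(u,v)=(t,\ \delta f-t),$$
for a tiny scale $\delta>0$. The sum $u+v=\delta f$ is then almost zero, so adding multiples of it makes weights positive at little cost. For a large constant $\Lambda$, we implement (A) by
$$u'=\tau(u)+\Lambda(u+v),\qquad v'=2\Lambda\delta\,h(u)-\tau(u)+\Lambda(u+v),\qquad\delta'=2\Lambda\delta,$$
and (B) by
$$u'=u,\qquad v'=\delta\,\varphi\bigl((u+v)/\delta\bigr)-u,\qquad\delta'=\delta.$$
Each instruction uses one wide layer, and all other layers copy $u$ and $v$. The network outputs $(u+v)/\delta$, for the final $\delta$.

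**Lemma 4.** *For a program with $\ell\le r$ instructions, $\Lambda$ and the initial $\delta$ can be chosen so that this is a classified network that fits the profile, and whose output on $P$ is within $1/2$ of the program's.*

*Proof.* Let $\Lambda\ge1$ be a power of two that bounds the following: the registers on all runs from $P$; the Lipschitz constants of all instructions in the maximum norm; and $|\lambda(\tau)|+|\lambda(-\tau)|+|\lambda(h)|$ for each instruction of type (A). Start with $\delta=(2\Lambda)^{-2\ell-1}$. Both numbers can be taken to have bit-length polynomial in $\ell$ and in the bit-lengths of the program's coefficients and of $P$. At every step, $\Lambda\delta\le\varepsilon:=\tfrac12(2\Lambda)^{-\ell}$, and in particular $2\Lambda\delta\le1$.

Expand $\tau$, $-\tau$, $h$ and $\varphi$ by (1). The layer has one neuron for each nonlinear term, and two that copy $u$ and $v$. All incoming weights are nonnegative, and so are the outgoing weights of the nonlinear terms. The outgoing weights of the two copies are nonnegative by the choice of $\Lambda$ in (A), and because $\lambda(\varphi)\ge1$ in (B). The network is therefore in monotone form.

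After decoding, (B) is executed exactly, and (A) is executed as
$$(t,f)\leftarrow(\tau(t)+\Lambda\delta f,\ f+h(t)).$$
The error $e_i$ after $i$ instructions thus satisfies $e_0=0$ and
$$e_{i+1}\le\Lambda e_i+\varepsilon(\Lambda+e_i)\le2\Lambda e_i+\varepsilon\Lambda.$$
Hence $e_i\le\varepsilon(2\Lambda)^i\le1/2$ for all $i\le\ell$. This also shows that $|u|,|v|\le2\Lambda+1$, so these values can be copied. ∎

Write $\Delta(z)=\operatorname{dist}(z,2\mathbb Z)$, and let $\zeta(z)=\Delta(wz)$ on $[0,1]$, extended by constants. Since $\Delta$ is even and 2-periodic, the $i$-th iterate of $\zeta$ on $[0,1]$ is $\Delta(w^iz)$.

As an example, consider $r$ instructions $t\leftarrow\zeta(t)$, with $f=0$. They are simulated without error, and the final value of $u$ has $w^r$ linear pieces. Every profile thus admits classified networks with $n^{\Omega(r)}$ linear regions, and Theorem 1 cannot be obtained by listing regions.

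### 4.3 The Term $\sqrt r$

A program cannot add numbers in $f$ and then test for equality with $T$, because this test is not monotone. Instead, we store a whole set of sums as the peaks of an upper envelope. Let $S$ be a nonempty set of even integers in $[2,M]$. A program *holds* $S$ if its reachable values of $t$ are exactly $[0,M]$, and for each of them the largest reachable $f$ is
$$G_S(t)=\max_{j\in S}\bigl(j-M|t-j|\bigr).$$

Let $A$ be a nonempty set of at most $w$ even nonnegative integers, and define
$$\omega(z)=\max_{a\in A}\bigl(z+a-M|z+a|\bigr),\qquad C=2Mw.$$
The *round* for $A$ consists of the following $k+3$ instructions:

1. $f\leftarrow Cf+\omega(f)$;
2. $f\leftarrow f-Ct$;
3. $t\leftarrow M\zeta(t/M)$, repeated $k$ times;
4. $f\leftarrow f+(C-C/M+1)\,t$.

The slopes of $\omega$ are $1\pm M$, and the leftmost is $1+M$. Its concave breakpoints are among the points $-a$, and each lowers the slope by $2M$. The function in Step 1 thus has $O(w)$ breakpoints and $\lambda\ge C+1+M-2Mw\ge1$, so Step 1 is of type (B).

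Intuitively, Step 1 carves $|A|$ small bumps into the sides of every peak, all at once. Step 3 folds all the sides onto one, and Step 4 levels that side, so that the bumps become the new peaks. For example, take $w=4$, $k=2$, $S=\{2\}$ and $A=\{0,4\}$, so that $M=16$. The point $(2-6/16,\,-4)$ on the side of the old peak is mapped to the new peak $(6,6)$.

**Lemma 5.** *If a program holds $S$, and $S+A\subseteq[2,M]$, then after the round for $A$ it holds $S+A$.*

*Proof.* The round maps $t$ to $t'=M\Delta(t)$, independently of $f$, and the new value of $f$ is nondecreasing in the old one. It therefore suffices to follow the points $(t,\,j-M|t-j|)$, $t\in[0,M]$, for a single $j\in S$, and then to maximize over $j$.

Let $\rho=|t-j|$. After Step 2,
$$f=\omega(j-M\rho)-CM\rho+C(j-t)\ \le\ H(\rho):=\omega(j-M\rho)-C(M-1)\rho,$$
with equality if $t\le j$. The function $H$ is nonincreasing, because its slopes are at most $M(M-1)-C(M-1)\le0$.

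Fix $t'\in[0,M]$, and let $\theta=t'/M$. Since $j$ is even, every $t$ with $\Delta(t)=\theta$ has $\rho\ge\theta$, and so gives $f\le H(\theta)$. Equality holds at $t=j-\theta\in[0,M]$. After Step 4, the largest value above $t'$ is therefore
$$H(\theta)+(C-C/M+1)\,t'=\omega(j-t')+t'=\max_{a\in A}\bigl(j+a-M|t'-j-a|\bigr).$$
Maximizing over $j\in S$ gives $G_{S+A}(t')$. ∎

We can now build the reduction. We start from $(t,f)=(x,0)$, with $x\in[0,M]$, and add $2-M|t-2|$ to $f$, so that the program holds $\{2\}$. After the rounds for $A_1,\dots,A_k$, it holds $S=2+A_1+\dots+A_k$. A last instruction subtracts $t+|t-T-2|$ from $f$. Since $M\ge2$, for each $j\in S$ we have
$$j-t-M|t-j|-|t-T-2|\ \le\ -|t-j|-|t-T-2|\ \le\ -|j-T-2|,$$
with equality at $t=j$. The program's maximal output is thus $-\operatorname{dist}(T+2,S)$. This is $0$ for positive instances, and at most $-2$ for negative ones.

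The program has $k(k+3)+2\le(k+2)^2$ instructions, each with $O(w)$ breakpoints. Applying Lemma 4 and asking whether $y>-1$ gives the following.

**Lemma 6.** *For $1\le k\le\sqrt r-2$, Subset Sum reduces in time $w^2\nu^{O(1)}$ to queries on classified, single-input networks that fit the profile.*

### 4.4 The Term $g$

Where no saturated layer intervenes, a direct computation is possible. For $j=1,\dots,w$, let
$$J_j=\Bigl[\tfrac{j-3/4}{w},\ \tfrac{j-1/4}{w}\Bigr]\subset(0,1).$$
Let $\tau(t)$ be $4w$ times the distance from $t$ to the nearest midpoint of these intervals. Then $\tau$ maps each $J_j$ onto $[0,1]$, and exceeds $1$ elsewhere. Let $h_i$ be constant on each $J_j$, with these constants ranging over all of $A_i$. We interpolate it linearly between the intervals, and extend it by constants.

Starting from $(t,f)=(x,0)$, with $x\in[0,1]$, we compute
$$(t,f)\leftarrow(\tau(t),\,f+h_i(t))\quad\text{for }i=1,\dots,k,\qquad y=-t-|f-T|. \tag{2}$$
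If $y>-1$, the final $t$ is below $1$. Going backwards, every earlier $t$ then lies in some $J_j$. Hence $f\in A_1+\dots+A_k$, and $|f-T|<1$ forces $f=T$. Conversely, given summands $a\in A_i$ that add up to $T$, we can start from a final value $t=0$ and choose preimages in the matching intervals. This gives an input with $y=0$.

**Lemma 7.** *For $1\le k\le g-1$, Subset Sum reduces in time $w^2\nu^{O(1)}$ to queries on classified, single-input networks that fit the profile.*

*Proof.* Choose a stretch with no saturated layer that contains $k+1$ wide layers, and that begins and ends with one. The layers before it carry $x$ and $-x$, and those after it carry $y$. Inside the stretch every layer may have three neurons, so we can carry $(t,\,f,\,-t-f)$.

These three values sum to zero, so every linear form in $t$ and $f$ is a nonnegative combination of them. The linear term of (1) is therefore no obstacle, and each of the $k+1$ steps of (2) is computed exactly by one wide layer in monotone form. The query asks whether $y>-1$. ∎

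Together, the two reductions match Theorem 1.

**Theorem 2.** *Assume ETH. There are constants $\gamma>0$ and $k_0$ such that, for every profile with $g+\sqrt r\ge k_0$, queries on classified networks that fit the profile cannot be decided in time $O(n^{\gamma(g+\sqrt r)})$. This holds even for a single input.*

*Proof.* Let $\gamma=\kappa/12$ and $k_0=\max(8,12/\kappa)$. Take $k=\max(g-1,\lfloor\sqrt r\rfloor-2)$. Then
$$k\ \ge\ \tfrac12(g+\sqrt r)-2\ \ge\ \tfrac14(g+\sqrt r)\ \ge\ 3/\kappa.$$
One of Lemmas 6 and 7 applies, and Lemma 3 completes the proof. ∎

## 5 Necessity of the Assumptions

One might suspect that the gain comes from the two-neuron bottlenecks alone. One might also hope that the second bound of Theorem 1 extends from boxes to arbitrary linear constraints. Neither is the case.

**Theorem 3.** *Assume ETH. For every profile with $r\ge k_0$, neither of the following can be decided in time $O(n^{\gamma r})$ for networks that fit the profile: (a) queries on single-input networks that need not be classified; (b) queries on classified networks, over polytopes of arbitrary dimension.*

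*Proof.* (a) With no sign restrictions, two neurons can carry $(t,f)$, and each step of (2) takes one wide layer. Apply Lemma 3 with $k=r-1$.

(b) Let $k=\lfloor r/2\rfloor$, $c_i=2^iM+a_i$ and $T^*=|2T-\sum_ia_i|$. For signs $\sigma_i=\pm1$, the distance from $\sum_i\sigma_ic_i$ to $2M\mathbb Z$ is $|\sum_i\sigma_ia_i|$. The instance is positive exactly when this distance equals $T^*$ for some choice of signs. Otherwise it always differs from $T^*$ by at least $2$, as both are even.

With $x_0=0$, let $P\subseteq\mathbb R^\nu$ be defined by
$$|x_i|\le x_{i-1}+c_i\quad(1\le i\le\nu),\qquad x_\nu\ge0.$$
On $P$ we have $|x_i|\le c_1+\dots+c_i$. This gives $x_{i-1}+c_i\ge1$ and $x_\nu\le M^2$. Define the slacks $e_i=x_{i-1}+c_i-|x_i|\ge0$, and the affine function $q=\sum_i(2c_ix_{i-1}+c_i^2)$. By telescoping,
$$q-x_\nu^2=\sum_i\bigl((x_{i-1}+c_i)^2-x_i^2\bigr)\ \ge\ \sum_ie_i,$$
and both sides vanish when all slacks do.

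Since $x_i=\pm(x_{i-1}+c_i-e_i)$, the value $x_\nu$ is within $\sum_ie_i$ of a signed sum $\sum_i\sigma_ic_i$. Conversely, the absolute value of every signed sum is attained with all slacks zero. It follows that the maximum over $P$ of
$$R=x_\nu^2-q-\bigl|\operatorname{dist}(x_\nu,2M\mathbb Z)-T^*\bigr|$$
is $0$ for positive instances, and at most $-2$ for negative ones.

It remains to approximate $R$ by a program. Let $I$ be the piecewise-linear interpolant of $z(1-z)$ at the multiples of $1/w$ in $[0,1]$. On $[0,1]$,
$$z(1-z)=I(z)+w^{-2}\,\zeta(z)\bigl(1-\zeta(z)\bigr). \tag{3}$$
Start from $t=x_\nu/M^2$ and $f=M^2x_\nu-q$. For $i=0,\dots,2k-1$, execute
$$(t,f)\leftarrow\bigl(\zeta(t),\ f-M^4w^{-2i}I(t)\bigr).$$
Just before instruction $i=k$ we have $Mt=\operatorname{dist}(x_\nu,2M\mathbb Z)$, and we let this instruction also subtract $|Mt-T^*|$ from $f$. By (3), the final registers satisfy $f=R+t(1-t)\in[R,R+1/4]$.

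The network given by Lemma 4 thus has maximum at least $-1/2$ for positive instances, and at most $-5/4$ for negative ones. We ask whether $y>-1$, and apply Lemma 3, noting that $k\ge r/4$. ∎

## 6 Related Work

The merging scheme that we study is due to Elboher et al. [5]. It was extended with residual reasoning in [4], and its two-label version appears in the work of Liu et al. [10]. Other ways of merging neurons include [1, 15, 18]. These works establish soundness or error bounds, and support the speedup experimentally. We are not aware of an earlier analysis of the worst-case cost of an abstract query in terms of the placement of its merged layers.

The closest complexity results are those of Froese et al. [6]. They prove that, under ETH, positivity of a single-input network with $L$ layers cannot be decided in time $\rho(L)\,n^{o(L)}$ for any function $\rho$. Listing linear regions is thus essentially optimal for general networks. Theorem 1 shows that it ceases to be optimal once a vanishing fraction of the layers is saturated, and Theorem 2 extends their lower bound to every profile. Bournez et al. [3] prove NP-completeness for single-input networks of width four. The iterated map in Section 4.4 plays the same role as their gadget for isolating a Cantor-like set.

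Several of our tools are classical. Discarding dominated states goes back at least to the knapsack algorithm of Nemhauser and Ullmann [12]. The use of $k$-fold sums in ETH lower bounds follows Pătraşcu and Williams [14]. Embedding arbitrary dynamics in a monotone system, along a hyperplane of constant sum, is an idea of Smale [17]. The zigzag $\zeta$ and identity (3) are versions of constructions by Telgarsky [19] and Yarotsky [20]. The polytope of Section 5 relaxes reflections in the manner of Ben-Tal and Nemirovski [2], and a single square is used to enforce discrete choices as in Pardalos and Vavasis [13]. Square roots in the exponent are familiar from planar graph problems [11], where they usually arise from separators or treewidth. Here the square root arises from the additive bound of Lemma 2, and is matched by the construction of Lemma 5.

## 7 Conclusion

We have determined, up to a constant factor and assuming ETH, the exponent of verifying a merged network with a bounded number of inputs, for every profile. The labels that were introduced to make merging sound also have algorithmic value. Together with a few evenly spaced saturated layers, they reduce the exponent from $L$ to $\sqrt L$.

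Our results concern the cost of an abstract query, and not its precision: saturating even one layer may introduce spurious counterexamples. We have also not optimized the constants in the exponent, or implemented the algorithm. A natural next step is to design refinement heuristics that keep a few well-spaced layers saturated for as long as possible, and to evaluate them with a front-based verifier.
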